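# Hierarchical Message Passing for MAP Inference with Relative Error in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The local polytope relaxation is the standard linear program (LP) for maximum a posteriori (MAP) inference in discrete Markov random fields. Convergence guarantees for message passing on this LP are additive. They measure error against the total weight of all edges, although a good labeling may pay for very few of them. We give a message passing algorithm whose error scales with the solution instead. On any pairwise model with $m$ edges and $d$ labels, it runs in $\widetilde O(md^2/\epsilon)$ time, and its error is $\epsilon$ times the sum of the unary cost and the weighted boundary length of an optimal solution. It follows that the relaxation of metric labeling, for every graph, metric and choice of nonnegative unary costs, can be solved within a factor $1+\epsilon$ in time nearly linear in the size of the LP. The same holds for every fixed family of attractive potentials, metric or not. When the LP is tight with margin $\sigma$, we recover the exact MAP assignment in $\widetilde O(md^2/\sigma)$ time. The main tool is a smoothing of dynamic programs by power means, applied on a hierarchical decomposition of the graph.

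## 1 Introduction

Markov random fields describe a joint distribution through interactions along the edges of a graph. Finding a most likely configuration, known as MAP inference, is NP-hard, and the usual remedy is the LP relaxation over the local polytope (Wainwright & Jordan, 2008).

In applications such as segmentation, stereo and image restoration, the potentials are *attractive*: an edge costs nothing when its endpoints agree, and a positive amount otherwise (Boykov et al., 2001). When this cost is a metric, the problem is metric labeling (Kleinberg & Tardos, 2002), and the LP is the earthmover relaxation of Chekuri et al. (2004). Under the Unique Games Conjecture, no polynomial-time algorithm beats its integrality gap (Manokaran et al., 2008).

General LP solvers take superlinear time, so large instances are solved by message passing. Lee et al. (2020) accelerated entropy-regularized message passing and proved that $\widetilde O(m^{9/2}/\epsilon^2)$ updates give additive error $\epsilon$, for bounded costs and a fixed label set. They conjectured that optimal transport would lead to faster algorithms.

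Such bounds measure error against $m\|C\|_\infty$, where $C$ is the cost vector. The optimum of an attractive model can be far smaller, because good labelings are constant on large regions. There are two obstacles to a relative guarantee.

The first is that an entropy regularizer introduces error at every vertex, including those that contribute nothing to the cost.

The second is that local messages travel slowly. Consider a path on $n$ vertices with two labels and disagreement cost $W$. The first vertex has unary costs $(1,W)$ or $(W,1)$, and the others have none, so the optimum is $1$. For $n-2$ rounds the last vertex cannot tell the two instances apart, and the output costs at least $W/2$ on one of them.

We overcome both obstacles by changing the form of the messages and the graph on which they are passed.

### 1.1 Related Work

**MAP Inference.** Additive rates for smoothed versions of the relaxation were given by Jojic et al. (2010), Meshi et al. (2012) and Lee et al. (2020). Every LP reduces in linear time to the local polytope relaxation (Průša & Werner, 2015), and solving it exactly is as hard as general linear programming even for Potts potentials (Průša & Werner, 2017). Models that reduce to minimum cut, such as those with convex potentials on ordered labels (Ishikawa, 2003), can be solved in almost linear time (Chen et al., 2022). We know of no published nearly linear time $(1+\epsilon)$-approximation for the relaxation of general metric labeling.

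**Preconditioning Flow and Transport Problems.** Räcke (2002) showed that a single tree approximates the cut structure of a graph. Such a tree can be built in nearly linear time (Räcke et al., 2014; Peng, 2016; Li et al., 2025). Sherman (2013; 2017) used congestion approximators of this kind as preconditioners, and introduced area convexity to solve undirected maximum flow in $\widetilde O(m/\epsilon)$ time. Area convexity also gives $1/\epsilon$ rates for optimal transport (Jambulapati et al., 2019; Jambulapati & Tian, 2023). Our preconditioner on the label space follows the routing that Rozhoň et al. (2022) built from sparse covers.

With two labels, the constraint that marginals be nonnegative can be dropped and later restored by thresholding. This argument is unavailable for a general metric, so we have to optimize over the marginal polytope of the tree.

**Smoothing Dynamic Programs.** Soft minima with prescribed temperatures give smoothings that are cheap to evaluate (Hoda et al., 2010; Mensch & Blondel, 2018), but their error does not scale with the cost of the solution. Component Hedge uses a separable entropy that has the geometry we need (Koolen et al., 2010; Rahmanian & Warmuth, 2017), but it requires a Bregman projection onto the polytope at each step. Temperatures that scale with the value appear in the Lipschitz dynamic programs of Gima et al. (2025). Our construction gives a concave potential for signed costs, has the local smoothness of separable entropy, and needs no projection.

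### 1.2 Contributions

We ask whether message passing can solve the local polytope relaxation to *relative* error in nearly linear time. We prove the following.

1. For every pairwise model, $\widetilde O(md^2/\epsilon)$ time gives an error of $\epsilon$ times the sum of the unary cost and the boundary length of the optimum (Theorem 1).
2. For attractive potentials within a factor $\kappa$ of a metric, $\widetilde O(md^2\kappa/\epsilon)$ time gives a $(1+\epsilon)$-approximation. For a metric generated by a graph with $s$ edges, $\widetilde O(ms/\epsilon)$ time suffices (Theorem 2).
3. For every pairwise model whose relaxation is tight with margin $\sigma$, the MAP assignment can be found in $\widetilde O(md^2/\sigma)$ time (Theorem 3).

### 1.3 Notation

We write $\Sigma^d$ for the probability simplex on the labels, $\mathbf e_x$ for a unit vector and $\mathbf 1$ for the all-ones vector. Inequalities, absolute values, squares, quotients and the product $\circ$ act entrywise. A matrix has positive and negative parts $A^\pm=(|A|\pm A)/2$.

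All input numbers are integers of absolute value at most $W$, and $\widetilde O$ hides factors polylogarithmic in $mdW/\epsilon$. Running times count real arithmetic operations, including powers.

## 2 Hierarchical Methods for MAP Inference

### 2.1 Relative Approximations

Let $G=(V,E)$ be a connected graph with $n$ vertices and $m\ge1$ edges, and let $\chi$ be a set of $d\ge2$ labels. Each edge $e=ij$ has a fixed orientation. The local polytope $\mathbb L_2$ consists of distributions $\mu_i\in\Sigma^d$ together with, for each edge $e=ij$, a coupling $\mu_e$ of $\mu_i$ and $\mu_j$. The relaxation is

$$\mathrm{OPT}=\min_{\mu\in\mathbb L_2}\langle C,\mu\rangle,\qquad \langle C,\mu\rangle=\sum_{i}\langle C_i,\mu_i\rangle+\sum_{e}\langle C_e,\mu_e\rangle. \tag{P}$$

Let $D$ be the shortest-path metric of a connected graph $H$ with positive integer lengths, $s\le d^2$ edges and vertex set $V(H)\supseteq\chi$. Every integer metric on $\chi$ arises this way from a complete graph. For a vector $b$ on $V(H)$ with sum zero, let $\|b\|_D$ be the least cost of a flow with divergence $b$. Thus $\|\mu_i-\mu_j\|_D$ is the optimal transport distance.

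We assume positive integer weights $w_e$ such that

$$|C_e(x,y)|\le w_eD(x,y)\qquad\text{for all }e\in E,\ x,y\in\chi. \tag{1}$$

This is only a normalization. In any model we may subtract $C_e(x,x)$ from row $x$ of $C_e$ and add it to $C_i(x)$. The objective is unchanged, and (1) then holds for the uniform metric and suitable weights.

Our errors are measured against

$$\mathcal E(\mu)=\sum_i\langle |C_i|,\mu_i\rangle+\sum_e w_e\langle D,\mu_e\rangle .$$

For an integral labeling, the second sum is the weighted length of the boundary between regions. Edges inside a region contribute nothing.

### 2.2 Decompositions of the Graph and the Labels

We use two known constructions. The first is the only randomized step of our algorithm.

**Fact 1** (Räcke et al., 2014; Peng, 2016; Li et al., 2025, §§4–5). *In $\widetilde O(m)$ time one can compute a rooted tree $T$ of depth $\widetilde O(1)$ with leaf set $V$ for which the following holds with high probability. Let $S_t$ be the set of leaves below a node $t$, and let $\omega_t$ be the total weight of the edges leaving $S_t$. Every zero-sum $b\in\mathbb R^V$ with $|b(S_t)|\le\omega_t$ for all $t$ can be routed in $G$ with flow at most $\alpha w_e$ on each edge, where $\alpha=\widetilde O(1)$.*

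**Fact 2** (Awerbuch et al., 1998). *For each $k\ge0$, in $\widetilde O(s)$ time one can compute a family $\mathcal C_k$ of clusters in $V(H)$ such that every open ball of radius $2^k$ lies in a cluster, every cluster has diameter at most $\lambda2^k$, and every vertex lies in at most $\lambda$ clusters, where $\lambda=\widetilde O(1)$.*

We use the scales $0\le k\le k_*:=\lceil\log_2(2sW)\rceil$. We take $\mathcal C_0$ to be the singletons and $\mathcal C_{k_*}=\{V(H)\}$. Each cluster $\Gamma$ has an arbitrary center $\mathrm{ctr}(\Gamma)\in\Gamma$.

The covers give a linear estimate of transport cost, as in Rozhoň et al. (2022). Appendix A.2 proves the version we need.

**Lemma 1.** *In $\widetilde O(s)$ time one can compute a matrix $R$ with $\widetilde O(1)$ nonzero entries per column such that $\|R(\mathbf e_x-\mathbf e_y)\|_1\le\widetilde O(1)\,D(x,y)$ for all $x,y\in V(H)$. For every zero-sum $b$, the entries of $Rb$ describe a flow between pairs of vertices of $H$ with divergence $b$ and $D$-cost at most $\|Rb\|_1$.*

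### 2.3 Power-Mean Message Passing

A *dynamic program* has finitely many states, all reachable from a root $o$. Each state $u$ has a nonempty set of options $\mathcal A(u)$. Each option $a$ has a possibly empty set $\mathrm{ch}(a)$ of child states, and there are no cycles. The height $h(u)$ is the number of states on a longest chain starting at $u$. Put $h=h(o)$ and $N=\max\{3,\sum_a(1+|\mathrm{ch}(a)|)\}$.

Let $\mathcal P_u$ be the set of vectors $\pi\ge0$, indexed by options, that satisfy

$$\sum_{a\in\mathcal A(v)}\pi_a=\mathbb 1[v=u]+\sum_{a:\,v\in\mathrm{ch}(a)}\pi_a\qquad\text{for all states }v, \tag{2}$$

and let $\mathcal P=\mathcal P_o$. Note that $\mathbf e_a+\sum_{v\in\mathrm{ch}(a)}\mathcal P_v\subseteq\mathcal P_u$ for $a\in\mathcal A(u)$. Fixing one option at every state gives vectors $\pi^u\in\mathcal P_u$ with $\|\pi^u\|_1\le N^{h(u)}$.

Min-sum message passing computes $\min_{\pi\in\mathcal P}\langle\theta,\pi\rangle$. To smooth it, we keep a lower bound $b_u$ at each state, and replace the minimum by a power mean of the excesses over $b_u$. The effective temperature is then proportional to the excess. Each sweep moves the lower bound halfway toward the smoothed value.

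Given $Z\ge1$, set

$$p=2hL\ln N,\qquad \gamma=4L(p+1)(L+h),\qquad B_u=(\gamma+2)ZN^{h+h(u)},\qquad \Lambda=L\gamma,$$

where $L$ is the least positive integer for which $(3/4)^LB_o\le1$. Then $L=O(h\log(NZ))$.

> **Algorithm 1: Power-MP$(\theta,\ell)$**
>
> 1. Set $b_u^0=\langle\theta,\pi^u\rangle-B_u$ for every state $u$.
> 2. For $j=0,\dots,L-1$, and for each state $u$ in order of increasing height:
>    - $X_a^j=\theta_a+(j+1)\gamma\ell_a+\sum_{v\in\mathrm{ch}(a)}U_v^j$ and $z_a^j=X_a^j-b_u^j$, for $a\in\mathcal A(u)$;
>    - $M_u^j=\big(\sum_{a\in\mathcal A(u)}(z_a^j)^{-p}\big)^{-1/p}$;
>    - $U_u^j=b_u^j+M_u^j$ and $b_u^{j+1}=b_u^j+M_u^j/2$.
> 3. Return $\Psi_\ell(\theta)=b_o^L$, and compute its gradient by a backward pass.

**Proposition 1.** *Let $0<\ell\le Z\mathbf 1$. On the domain $\|\theta\|_\infty<Z$, the function $\Psi_\ell$ is well defined, smooth and concave. Moreover:*

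*(a) $\nabla\Psi_\ell(\theta)\in\mathcal P$, and it is computed in $O(NL)$ operations.*

*(b) $\min_{\pi\in\mathcal P}\langle\theta,\pi\rangle-1\le\Psi_\ell(\theta)\le\min_{\pi\in\mathcal P}\langle\theta+\Lambda\ell,\pi\rangle$.*

*(c) $\Psi_\ell(\theta)$ is nondecreasing in $\ell$.*

*(d) If $|\xi|\le\ell$ and $\theta+\xi$ is in the domain, then $\Psi_\ell(\theta+\xi)\ge\Psi_\ell(\theta)+\langle\nabla\Psi_\ell(\theta),\,\xi-\xi^2/\ell\rangle$.*

The proof is in Appendix A.1. Part (d) is the familiar local smoothness of exponential weights. By part (b), a solution pays for this smoothness only on the options it uses, at scales $\ell$ that we may choose freely.

## 3 Accelerating Hierarchical Message Passing

We now write (P) as a penalized problem over a dynamic program on $T$, and give a method for such problems.

**The program.** Labels are assigned to the nodes of $T$ from the top down. A node obtains its label from its parent's label in two steps, passing through a cluster.

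- The root of $T$ has a state whose options are the labels $y\in\chi$.
- Every other node $t$ has a state $(t,x)$ for each $x\in\chi$. Its options are the clusters $\Gamma\ni x$, and option $\Gamma$ has the single child $(t,\Gamma)$.
- The options of $(t,\Gamma)$ are the labels $y\in\Gamma\cap\chi$.

An option that selects label $y$ at a node has children $(t',y)$ for all children $t'$ of that node. Let $\mu_t(y)$ be the total mass of the options that select $y$ at $t$.

At a non-root node, the two kinds of option have *displacements* $\partial_a=\mathbf e_{\mathrm{ctr}(\Gamma)}-\mathbf e_x$ and $\partial_a=\mathbf e_y-\mathbf e_{\mathrm{ctr}(\Gamma)}$. Write $t^\uparrow$ for the parent of $t$. By (2), we have $\mu_t\in\Sigma^d$ and

$$\mu_t-\mu_{t^\uparrow}=\sum_{a\text{ at }t}\pi_a\partial_a .$$

For each edge $e$ and each ordered pair of distinct labels, we add a state with two childless options. The mass of the first option is denoted $y_e(x,x')\in[0,1]$. The root $o$ has one option, whose children are these states and the state of the root of $T$.

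The program has $h=\widetilde O(1)$ and $N=\widetilde O(md^2)$, and every $\pi\in\mathcal P$ satisfies $\pi\le\mathbf 1$.

**The objective.** We want $y_e$ to be the off-diagonal part of a coupling. For $e=ij$, let $I_{e,t}=\mathbb 1[i\in S_t]-\mathbb 1[j\in S_t]$ and $\operatorname{div}y_e=\sum_{x,x'}y_e(x,x')(\mathbf e_x-\mathbf e_{x'})$. Summing over non-root nodes $t$, define

$$\mathrm{res}_e=\sum_tI_{e,t}\sum_{a\text{ at }t}\pi_a\partial_a-\operatorname{div}y_e. \tag{3}$$

On $\mathcal P$ this equals $\mu_i-\mu_j-\operatorname{div}y_e$. The representation (3) matters because options with zero displacement have zero coefficients.

A coupling also cannot move more mass than a label has. We measure the excess separately at each length scale:

$$\mathrm{ex}_e=\sum_{k=0}^{k_*}\sum_{x\in\chi}2^{k+1}\Big[\Big(\sum_{x':D(x,x')\ge2^k}y_e(x,x')-\mu_i(x)\Big)_++\Big(\sum_{x':D(x,x')\ge2^k}y_e(x',x)-\mu_j(x)\Big)_+\Big].$$

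The penalized objective is

$$F(\pi)=\sum_i\langle C_i,\mu_i\rangle+\sum_e\Big(\langle C_e,y_e\rangle+w_e\|R\,\mathrm{res}_e\|_1+2w_e\,\mathrm{ex}_e\Big). \tag{4}$$

When $C_e=w_eD$ for all $e$, we use a smaller *metric variant*. Here $y_e$ is indexed by the $2s$ oriented edges of $H$, each with cost $w_e$ times its length, and $\mathrm{ex}_e$ is omitted. Then $N=\widetilde O(ms)$.

Writing each absolute value as two positive parts puts both variants in the form

$$F(\pi)=\langle c,\pi\rangle+\|(A\pi)_+\|_1 . \tag{5}$$

**The method.** Algorithm 2 applies to any objective of the form (5). Steps 1–4 combine the quadratic term of Sherman's (2017) regularizer with an optimistic step in the style of Popov (1980).

Steps 5 and 6 deal with $A^-$. In (4), this matrix contains the terms $\mu_i(x)$ of $\mathrm{ex}_e$, whose total weight can be of order $\sum_ew_e$ or more. We cannot afford to smooth at that scale. Each row therefore starts with a small multiplier $\tau$ on its negative part. The multiplier grows geometrically while the row is violated, as in width-independent methods for positive LPs (Luby & Nisan, 1993; Young, 2001). The row joins the accelerated iteration when $\tau$ reaches $1$.

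For $K$ iterations, put $\Omega=2+\|c\|_1+\sum_{r,a}|A_{ra}|$ and use Algorithm 1 with $Z=100K\Omega$. Let

$$\eta=\frac1{72(\Lambda+1)},\qquad q(f)=A^\top f+|A|^\top f^2,\qquad \ell_k=72\Big(|c|+(A^+)^\top\mathbf 1+(A^-)^\top\tau_k+\frac{\mathbf 1}N\Big).$$

> **Algorithm 2: Accel-Power-MP$(c,A,K)$**
>
> Set $\tau_0=\tau_1=\mathbf 1/\Omega$, $\ \Theta_0=\vartheta_0=g_0=0$, $\ Y_0=0$ and $\pi_0=\nabla\Psi_{\ell_0}(0)$. For $k=1,\dots,K$:
>
> 1. Let $f_k$ minimize $\langle|A|\pi_{k-1},f^2\rangle-\langle Y_{k-1},f\rangle$ over $0\le f\le\mathbf 1$, breaking ties toward $0$.
> 2. $\Theta_k=\Theta_{k-1}+g_{k-1}+c+A^\top f_k$ and $\vartheta_k=\Theta_k+q(f_k)$.
> 3. $\pi_k=\nabla\Psi_{\ell_k}(\vartheta_k)$.
> 4. $Y_k=Y_{k-1}+\mathbb 1[\tau_k=1]\circ A\pi_k$.
> 5. $\varphi_k=\mathbb 1[\tau_k<1,\ A\pi_k>0]$ and $g_k=3(A^+)^\top\varphi_k-(A^-)^\top(\tau_k\circ\varphi_k)$.
> 6. $\tau_{k+1}=\min\{\mathbf 1,\ \tau_k+\eta\,\tau_k\circ\varphi_k\}$.
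>
> Return $\bar\pi=\frac1K\sum_{k=1}^K\pi_k$.

Step 1 separates over the rows and has a closed form. The output is then mapped to a feasible point by the following lemma, proved in Appendix B. It plays the role that the rounding procedure of Altschuler et al. (2017) has in Lee et al. (2020).

**Lemma 2.** *Given $\pi\in\mathcal P$, in $\widetilde O(N)$ time one can compute $\widehat\mu\in\mathbb L_2$ with $\langle C,\widehat\mu\rangle\le F(\pi)$. The couplings are listed by their nonzero entries.*

## 4 Main Results

### 4.1 General Models

Our first result makes no assumption on the graph or on the signs of the costs.

**Theorem 1.** *Suppose (1) holds and $\epsilon\in(0,1)$. In $\widetilde O(md^2/\epsilon)$ time one can compute $\widehat\mu\in\mathbb L_2$ such that, with high probability,*

$$\langle C,\widehat\mu\rangle\le\langle C,\mu\rangle+\epsilon\big(1+\mathcal E(\mu)\big)\qquad\text{for all }\mu\in\mathbb L_2 .$$

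*If $C_e=w_eD$ for all $e$, the time is $\widetilde O(ms/\epsilon)$.*

Scaling the costs makes the term $1$ inverse-polynomially small. With the uniform metric and the smallest admissible weights, $\mathcal E(\mu)=O(m\|C\|_\infty)$ for $C\neq0$, so the scale used by additive analyses is the worst case of this bound.

### 4.2 Attractive Models

**Theorem 2.** *Suppose $C_i\ge0$ and $w_eD/\kappa\le C_e\le w_eD$ for all $i$ and $e$, and let $\epsilon\in(0,1)$. In $\widetilde O(md^2\kappa/\epsilon)$ time one can compute $\widehat\mu\in\mathbb L_2$ such that, with high probability,*

$$\langle C,\widehat\mu\rangle\le(1+\epsilon)\,\mathrm{OPT}.$$

*If $C_e=w_eD$ for all $e$, the time is $\widetilde O(ms/\epsilon)$.*

Up to scaling, the Potts metric is generated by a star, and a truncated linear metric by a path together with a star. For these the time is $\widetilde O(md/\epsilon)$. For $d=2$ this matches Sherman's bound for undirected minimum cut.

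The tables $C_e$ may differ between edges, and need not be symmetric or satisfy the triangle inequality. Any fixed finite family of nonnegative tables that vanish exactly on the diagonal has $\kappa=O(1)$, whatever the edge weights. The truncated quadratic $\min\{|x-y|^2,r^2\}$ has $\kappa\le r$.

The proof has two parts. We first bound the error of Algorithm 2 against an arbitrary point of $\mathcal P$. We then represent each $\mu\in\mathbb L_2$ by a point for which this bound is small.

#### 4.2.1 Convergence on the Penalized Problem

**Proposition 2.** *Consider any dynamic program with $\pi\le\mathbf 1$ on $\mathcal P$, and any objective (5). The output of Algorithm 2 satisfies, for all $\pi\in\mathcal P$,*

$$F(\bar\pi)\le F(\pi)+\frac{\mathrm{poly}(h,\log(NK\Omega))}{K}\Big(1+\langle|c|,\pi\rangle+\|A^+\pi\|_1\Big).$$

*Proof.* We have $\ell_{k-1}\le\ell_k\le2\ell_{k-1}$, $\|\ell_k\|_\infty\le72\Omega$ and $\|\vartheta_k\|_\infty\le(5k+2)\Omega$. Hence all points used below lie in the domain of Proposition 1.

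Call a row *active* at time $k$ if its entry of $\tau_k$ is $1$. Active rows stay active. The vectors $Y_k$, $f_k$ and $f_{k+1}$ are supported on the rows active at time $k$. Define

$$v_k=\langle\varphi_k,A\pi_k\rangle,\qquad \beta_k=\Psi_{\ell_k}(\vartheta_k)-\Psi_{\ell_{k-1}}(\vartheta_{k-1})-\langle\pi_k,\vartheta_k-\vartheta_{k-1}\rangle .$$

Thus $v_k$ is the total violation of the inactive rows.

*Step 1: comparing consecutive iterates.* Let $|\zeta|\le\ell_{k-1}/2$. By Proposition 1(c) and concavity,

$$\Psi_{\ell_{k-1}}(\vartheta_{k-1}+2\zeta)\le\Psi_{\ell_k}(\vartheta_{k-1}+2\zeta)\le\Psi_{\ell_{k-1}}(\vartheta_{k-1})+\beta_k+2\langle\pi_k,\zeta\rangle .$$

Bounding the left side from below by Proposition 1(d) gives

$$\langle\pi_k,\zeta\rangle+\beta_k/2\ \ge\ \langle\pi_{k-1},\,\zeta-2\zeta^2/\ell_{k-1}\rangle. \tag{6}$$

In particular $\beta_k\ge0$.

*Step 2: the effect of changing $f$.* Fix $k\ge1$ and let $0\le f\le\mathbf 1$ be supported on the rows active at time $k$. Put $\delta=f-f_k$, $\xi=q(f)-q(f_k)$ and $\zeta=\xi+g_k$. We claim that $|\zeta|\le\ell_k/2$ and

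$$\langle\pi_k,\,\zeta-2\zeta^2/\ell_k\rangle\ \ge\ \langle Y_k,\delta\rangle+v_k-\beta_k/2. \tag{7}$$

Let $z=|A|^\top\delta^2$ and $y=|A|^\top|\delta|$. Since $\delta$ is supported on active rows, $y\le\ell_k/72$. By Cauchy–Schwarz, $y^2\le z\circ\ell_k/72$.

The vector $\xi'=|A|^\top(f^2-f_k^2)-z/2$ satisfies $|\xi'|\le3y\le\ell_{k-1}/2$ and $2\xi'^2/\ell_{k-1}\le z/2$. Apply (6) to $\xi'$, and then use the first-order optimality of $f_k$:

$$\langle\pi_k,\xi'\rangle+\beta_k/2\ \ge\ \langle|A|\pi_{k-1},\,2f_k\circ\delta\rangle\ \ge\ \langle Y_{k-1},\delta\rangle .$$

Adding $\langle A\pi_k,\delta\rangle$ to both sides yields

$$\langle\pi_k,\xi-z/2\rangle\ge\langle Y_k,\delta\rangle-\beta_k/2. \tag{8}$$

Next let $\bar g=3(A^+)^\top\varphi_k+(A^-)^\top(\tau_k\circ\varphi_k)$, so that $|g_k|\le\bar g\le\ell_k/24$. Since $|\xi|\le3y$, we get $|\zeta|\le\ell_k/12$ and

$$2\zeta^2/\ell_k\le4(9y^2+\bar g^2)/\ell_k\le z/2+\bar g/6 .$$

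On the support of $\varphi_k$ we have $A^-\pi_k\le A^+\pi_k$. Therefore

$$\langle\pi_k,g_k-\bar g/6\rangle\ge\big(\tfrac52-\tfrac76\big)\langle\varphi_k,A^+\pi_k\rangle\ge v_k .$$

These two displays and (8) prove (7).

*Step 3: a potential.* Let $\Phi_k=\Psi_{\ell_k}(\vartheta_k)-\langle Y_k,f_k\rangle$. Take $f=f_{k+1}$ in Step 2, so that $\vartheta_{k+1}-\vartheta_k=c+A^\top f_{k+1}+\zeta$. By (6) at time $k+1$ and then (7),

$$\begin{aligned}\Phi_{k+1}-\Phi_k&=\langle c,\pi_{k+1}\rangle+\beta_{k+1}+\langle\pi_{k+1},\zeta\rangle-\langle Y_k,\delta\rangle\\&\ge\langle c,\pi_{k+1}\rangle+v_k+(\beta_{k+1}-\beta_k)/2 .\end{aligned}$$

Since $f_1=0$ and $\Psi_{\ell_0}(0)\ge-1$, we have $\Phi_1\ge-1+\langle c,\pi_1\rangle+\beta_1$. Summing,

$$\Phi_K\ge-1+K\langle c,\bar\pi\rangle+\sum_{k<K}v_k+\beta_K/2 .$$

Now apply Step 2 at time $K$ with $f=\mathbb 1[Y_K>0]$. Proposition 1(d) and (7) give

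$$\Psi_{\ell_K}(\vartheta_K+\zeta)\ \ge\ -1+K\langle c,\bar\pi\rangle+\sum_{k\le K}v_k+\|(Y_K)_+\|_1\ \ge\ -1+KF(\bar\pi). \tag{9}$$

The last inequality is the subadditivity of the positive part, applied to each row.

*Step 4: comparison with $\pi$.* We have $\vartheta_K+\zeta=\sum_{k=1}^K(c+A^\top f_k+g_k)+q(f)$. Also $q(f)\le\ell_K$ and $\langle c+A^\top f_k,\pi\rangle\le F(\pi)$. By Proposition 1(b), the left side of (9) is at most

$$KF(\pi)+\Big\langle\sum_{k=1}^Kg_k+(\Lambda+1)\ell_K,\ \pi\Big\rangle .$$

Each row lies in the support of $\varphi_k$ at most $J=\lceil\log_{1+\eta}\Omega\rceil$ times, and $\eta\sum_k\tau_k\circ\varphi_k\ge\tau_K-\tau_1$. By the choice of $\eta$, the terms in $(A^-)^\top\tau_K$ cancel, leaving

$$\sum_{k=1}^Kg_k+(\Lambda+1)\ell_K\le3J(A^+)^\top\mathbf 1+\frac1\eta\Big(|c|+(A^+)^\top\mathbf 1+(A^-)^\top\tau_1+\frac{\mathbf 1}N\Big).$$

As $\pi\le\mathbf 1$, the inner product of the right side with $\pi$ is at most $(3J+\eta^{-1})(\langle|c|,\pi\rangle+\|A^+\pi\|_1+2)$. Combining this with (9) and dividing by $K$ finishes the proof. ∎

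#### 4.2.2 Approximation Error due to the Tree

The next lemma shows that the tree loses nothing in objective value. Its quality affects only the number of iterations.

**Lemma 3.** *Suppose $T$ has the property in Fact 1. In either variant, for every $\mu\in\mathbb L_2$ there is $\pi\in\mathcal P$ with*

$$F(\pi)=\langle C,\mu\rangle\qquad\text{and}\qquad\langle|c|,\pi\rangle+\|A^+\pi\|_1\le\widetilde O(1)\,\mathcal E(\mu).$$

*Proof.* We first extend $\mu$ to the internal nodes of $T$. By Bourgain's (1985) theorem, there are vectors $\phi_i$ with

$$\|\mu_i-\mu_j\|_D\le\|\phi_i-\phi_j\|_1\le O(\log n)\|\mu_i-\mu_j\|_D\qquad\text{for all }i,j\in V .$$

Let $\psi\in\mathbb R^V$ be one coordinate of $\phi$. By LP duality, the least value of $\sum_t\omega_t|\psi_t-\psi_{t^\uparrow}|$ over extensions of $\psi$ to $T$ is

$$\max\{\langle b,\psi\rangle:\ b(V)=0,\ |b(S_t)|\le\omega_t\text{ for all }t\}.$$

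By Fact 1 this is at most $\alpha\sum_{e=ij}w_e|\psi_i-\psi_j|$. Extend every coordinate optimally, and give the tree edge above $t$ the length $l_t=\|\phi_t-\phi_{t^\uparrow}\|_1$. The tree distance between leaves $i$ and $j$ is then at least $\|\mu_i-\mu_j\|_D$, and

$$\sum_t\omega_tl_t\le O(\alpha\log n)\,\mathcal E(\mu).$$

Let $r_t$ be the distance from $t$ to its nearest descendant leaf, and let $\mu_t$ be the distribution of that leaf. Since $r_{t^\uparrow}\le r_t+l_t$, we have $\|\mu_t-\mu_{t^\uparrow}\|_D\le2(r_t+l_t)$.

An edge that leaves $S_t$ from a vertex $i\in S_t$ also leaves $S_{t'}$ for every $t'$ on the path from $i$ to $t$. The lengths $l_{t'}$ of these nodes sum to at least $r_t+l_t$. Hence $\omega_t(r_t+l_t)$ is at most the sum of $\omega_{t'}l_{t'}$ over $t$ and its descendants. Since $T$ has depth $\widetilde O(1)$, summing over $t$ gives

$$\sum_t\omega_t\|\mu_t-\mu_{t^\uparrow}\|_D\le\widetilde O(1)\,\mathcal E(\mu). \tag{10}$$

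We now define $\pi$. At the root of $T$, use the distribution just assigned to it. At every other node, take an optimal transport plan from $\mu_{t^\uparrow}$ to $\mu_t$. Send the mass of each pair $(x,y)$ through a cluster of the lowest scale that contains both labels. If $x=y$, this cluster is a singleton and both displacements vanish. Otherwise its scale satisfies $2^k\le2D(x,y)$, so the two displacements have total length at most $4\lambda D(x,y)$.

Let $y_e$ be the off-diagonal part of $\mu_e$. In the metric variant, let $y_e$ route $\mu_e$ along shortest paths of $H$, so that $y_e\le\mathbf 1$ there too.

The resulting vector satisfies (2), and all $\mathrm{res}_e$ and $\mathrm{ex}_e$ vanish. Thus $F(\pi)=\langle C,\mu\rangle$, and (1) gives $\langle|c|,\pi\rangle\le\mathcal E(\mu)$. Three groups of entries contribute to $\|A^+\pi\|_1$.

- In the rows of $\pm w_eR\,\mathrm{res}_e$, an option $a$ at $t$ has column sum $\omega_t\|R\partial_a\|_1$, because $\sum_ew_e|I_{e,t}|=\omega_t$. By Lemma 1 and (10), these options contribute $\widetilde O(1)\,\mathcal E(\mu)$.
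- In the same rows, $y_e$ contributes $\widetilde O(1)\,w_e\langle D,\mu_e\rangle$, by Lemma 1.
- In the rows of $2w_e\mathrm{ex}_e$, only $y_e$ has positive coefficients. Those of $y_e(x,x')$ sum to $2w_e\sum_{k:2^k\le D(x,x')}2^{k+2}\le16w_eD(x,x')$.

Adding the three contributions proves the lemma. ∎

#### 4.2.3 Completing the Proofs

*Proof of Theorem 1.* We have $h=\widetilde O(1)$ and $\log\Omega=\widetilde O(1)$. By Proposition 2 and Lemma 3, after $K=\widetilde O(1/\epsilon)$ iterations,

$$F(\bar\pi)\le\langle C,\mu\rangle+\epsilon(1+\mathcal E(\mu))\qquad\text{for all }\mu\in\mathbb L_2 .$$

Lemma 2 then gives $\widehat\mu$.

Each iteration makes one call to Algorithm 1 and a constant number of products with $A$, $|A|$ and their transposes. These also give the products with $A^\pm$.

The entries of $A$ that come from the first term of (3) have the form $\pm w_eI_{e,t}(R\partial_a)_r$. To multiply by this block, first sum over the options at each node $t$. Then, for each $e$, sum over the $\widetilde O(1)$ nodes with $I_{e,t}\ne0$. This takes $\widetilde O(ms)$ time. The same factorization applies to the absolute value and to the transposes.

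The rest of $A$ has $\widetilde O(md^2)$ nonzero entries, or $\widetilde O(ms)$ in the metric variant. This gives the stated running times. ∎

*Proof of Theorem 2.* If some label has zero unary cost at every vertex, return the corresponding constant labeling.

Otherwise, for each label $x$ choose a vertex $i_x$ with $C_{i_x}(x)\ge1$, and fix any vertex $i_0$. Since $G$ is connected, every $\mu\in\mathbb L_2$ satisfies

$$\mu_{i_0}(x)\le\mu_{i_x}(x)+\sum_{ij\in E}|\mu_i(x)-\mu_j(x)| .$$

Off-diagonal costs are positive integers, so $\|\mu_i-\mu_j\|_1\le2\langle C_e,\mu_e\rangle$. Summing over $x$ therefore shows $\mathrm{OPT}\ge1/2$.

An optimal $\mu^*$ has $\mathcal E(\mu^*)\le\kappa\,\mathrm{OPT}$, so $1+\mathcal E(\mu^*)\le3\kappa\,\mathrm{OPT}$. Apply Theorem 1 with accuracy $\epsilon/(3\kappa)$. ∎

## 5 Rounding to Integral Solutions

Since $\widehat\mu$ is feasible, the known rounding schemes apply to it. For example, that of Kleinberg & Tardos (2002) turns Theorem 2 into a $(2+\epsilon)$-approximation for Potts models.

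Theorem 1 also gives exact recovery for arbitrary potentials. After a relabeling, any current guess becomes a constant labeling. The error in Theorem 1 is then proportional to the distance from that guess to the optimum, which allows iterative refinement.

In this section $C$ is arbitrary. Let $w_e=\max\{1,\max C_e-\min C_e\}$ and $w_i=\sum_{e\ni i}w_e$. An assignment $x^*$, with marginal vector $\mu^*$, has *margin* $\sigma\in(0,1]$ if it remains optimal for (P) after each $C_i(x_i^*)$ is increased by $\sigma w_i$. Equivalently,

$$\langle C,\mu-\mu^*\rangle\ge\sigma\sum_iw_i\big(1-\mu_i(x_i^*)\big)\qquad\text{for all }\mu\in\mathbb L_2. \tag{11}$$

**Theorem 3.** *Given $\sigma$ such that some assignment $x^*$ has margin $\sigma$, one can find $x^*$ with high probability in $\widetilde O(md^2/\sigma)$ time.*

*Proof.* For an assignment $x$, let $\mathrm{dist}(x)=\sum_{i:x_i\ne x_i^*}w_i$. We show how to halve this quantity.

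A label with $C_i(x_i)>\min C_i+w_i$ cannot occur in a MAP assignment. Replace each such label in $x$ by a minimizer of $C_i$. This does not increase $\mathrm{dist}(x)$, and it ensures $|C_i(x_i)-C_i(x_i^*)|\le w_i$.

Permute the labels at each vertex so that $x$ becomes constant. Normalize the tables as in Section 2.1, with the uniform metric. Then shift each unary cost so that $x_i$ costs zero. These operations change the objective only by a constant, and (1) now holds with the weights $w_e$. The new unary cost of $x_i^*$ is at most $2w_i\mathbb 1[x_i\ne x_i^*]$ in absolute value. Therefore $\mathcal E(\mu^*)\le3\,\mathrm{dist}(x)$.

Apply Theorem 1 with $\epsilon=\sigma/16$, and let $x_i'$ maximize $\widehat\mu_i$. If $x_i'\ne x_i^*$, then $\widehat\mu_i(x_i^*)\le1/2$. By (11),

$$\mathrm{dist}(x')\le2\sum_iw_i\big(1-\widehat\mu_i(x_i^*)\big)\le\frac{1+3\,\mathrm{dist}(x)}8 .$$

Distances are integers, so $\mathrm{dist}(x')\le\mathrm{dist}(x)/2$. Starting from any assignment, $O(\log(mW))$ rounds reach $x^*$. The weights never change, so one tree serves all rounds. ∎

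Lee et al. (2020) state their recovery bound, which grows at least as $m^7$, in terms of the gap $\Delta$ between the best and second-best vertices of $\mathbb L_2$. Under their assumption of a unique and integral optimum, writing $\mu$ as a convex combination of vertices shows that (11) holds with $\sigma=\min\{1,\Delta/\sum_iw_i\}$. Theorem 3 thus takes $\widetilde O(md^2+m^2d^2\|C\|_\infty/\Delta)$ time in their setting. It takes nearly linear time whenever the margin is bounded below by a constant.

## 6 Conclusion

We showed that the local polytope relaxation can be solved in nearly linear time with an error that scales with the solution. This gives a $(1+\epsilon)$-approximation to the relaxation of metric labeling and of other attractive models, and exact MAP recovery under a margin condition.

The results are theoretical. We have run no experiments, and the logarithmic factors are large. It would be useful to extract a matching dual certificate within the same running time. We also do not know whether the factor $\kappa$ can be removed for structured potentials such as squared distances.

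## A Omitted Proofs of Section 2

### A.1 Proof of Proposition 1

**The local update.** For a positive vector $z$ with at most $N$ entries, let

$$M=\Big(\sum_az_a^{-p}\Big)^{-1/p},\qquad q_a=(M/z_a)^p,\qquad P_a=\frac{\partial M}{\partial z_a}=(M/z_a)^{p+1},\qquad r=1-\sum_aP_a .$$

Then $q$ is a probability vector, and $N^{-1/p}\le\sum_aq_a^{1+1/p}\le1$. Since $N^{-1/p}\ge1-\frac1{2hL}$, we have

$$\sum_aP_az_a=M,\qquad 0\le r\le\frac1{2hL},\qquad \Big(1-\frac1{2h}\Big)\min_az_a\le M\le\min_az_a. \tag{12}$$

Differentiating again gives

$$\nabla^2M[\dot z,\dot z]=-(p+1)\,M\operatorname{Var}_q(\dot z/z). \tag{13}$$

The update $U=b+M(X-b\mathbf 1)$ has partial derivatives $P_a$ in $X_a$ and $r$ in $b$. It is therefore nondecreasing in all its arguments on the convex set $\{b<\min_aX_a\}$. As functions of $\theta$,

$$\nabla U_u^j=\sum_aP_a\nabla X_a^j+r\,\nabla b_u^j,\qquad b_u^{j+1}=\tfrac12(b_u^j+U_u^j). \tag{14}$$

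All inductions below are on $j$ and, for fixed $j$, on height.

**The recursion is well defined.** For $a\in\mathcal A(u)$, define the slack

$$\nu_a^j=\theta_a+j\gamma\ell_a+\sum_{v\in\mathrm{ch}(a)}b_v^j-b_u^j .$$

Put $S=ZN^h$. An option has at most $N-1$ children, so $B_u-\sum_{v\in\mathrm{ch}(a)}B_v\ge(\gamma+2)S$. The terms of $\nu_a^0$ that are linear in $\theta$ total at most $2S$ in absolute value. Hence $\nu_a^0\ge\gamma S$.

If $\nu^j\ge0$, then by induction on height,

$$z_a^j=\nu_a^j+\gamma\ell_a+\sum_{v\in\mathrm{ch}(a)}M_v^j>0. \tag{15}$$

Moreover,

$$\nu_a^{j+1}=\nu_a^j+\gamma\ell_a+\tfrac12\sum_{v\in\mathrm{ch}(a)}M_v^j-\tfrac12M_u^j\ge\tfrac12(z_a^j-M_u^j)\ge0 .$$

So all quantities are well defined and smooth in $\theta$.

**Parts (a) and (c).** We have $\nabla b_u^0=\pi^u$ and $\nabla X_a^j=\mathbf e_a+\sum_v\nabla U_v^j$. The combinations in (14) are convex, so the gradients of $b_u^j$, $X_a^j$ and $U_u^j$ all lie in $\mathcal P_u$. The computation has $O(NL)$ operations, and so does its backward pass. Part (c) holds because $b^0$ does not depend on $\ell$ and every update is monotone.

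**Part (b).** For $\pi\in\mathcal P$, equation (2) gives $\langle\theta+L\gamma\ell,\pi\rangle=b_o^L+\langle\nu^L,\pi\rangle\ge b_o^L$. This is the upper bound.

For the lower bound, let $\mathrm{val}_u=\min_{\pi\in\mathcal P_u}\langle\theta,\pi\rangle$, so that $\mathrm{val}_u\le\theta_a+\sum_{v\in\mathrm{ch}(a)}\mathrm{val}_v$. Suppose $b_u^j\ge\mathrm{val}_u-tB_u$ for all $u$. This holds for $j=0$ with $t=1$. By (12),

$$U_u^j\ge\tfrac1{2h}b_u^j+\big(1-\tfrac1{2h}\big)\min_aX_a^j .$$

Since $\sum_{v\in\mathrm{ch}(a)}B_v\le B_u$, induction on height gives $U_u^j\ge\mathrm{val}_u-t\frac{h(u)}{2h}B_u$. Therefore $b_u^{j+1}\ge\mathrm{val}_u-\frac34tB_u$. After $L$ sweeps,

$$b_o^L\ge\mathrm{val}_o-(3/4)^LB_o\ge\mathrm{val}_o-1 .$$

**First derivatives.** We have $b^{j+1}\ge b^j$, so monotonicity of the update gives $U^{j+1}\ge U^j$. Consequently

$$M_u^{j+1}=U_u^{j+1}-b_u^{j+1}\ge M_u^j/2. \tag{16}$$

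For a function $\phi$ of $\theta$, write $[\phi]=\gamma\langle\nabla\phi,\ell\rangle$. We claim that for $0\le j<L$ and $a\in\mathcal A(u)$,

$$[b_u^j]\le2(j+1)M_u^j,\qquad [X_a^j]\le\Big(1+\frac{h(u)-1}h\Big)z_a^j,\qquad [U_u^j]\le\Big(1+\frac{h(u)}h\Big)M_u^j. \tag{17}$$

For the first bound, $[b_u^0]\le\gamma S\le2M_u^0$, by (12) and $z_a^0\ge\gamma S$. The inductive step is

$$[b_u^{j+1}]\le(j+2)M_u^j\le2(j+2)M_u^{j+1},$$

by (14) and (16). The second bound follows from $[X_a^j]=\gamma\ell_a+\sum_v[U_v^j]$, the third bound for the children, and (15). For the third bound, (12) and (14) give

$$[U_u^j]\le\Big(1+\frac{h(u)-1}h\Big)M_u^j+\frac1{2hL}\cdot2LM_u^j .$$

**Second derivatives.** Fix a direction $\xi$. Let dots denote derivatives along $\xi$, and put $Q(\phi)=\langle\nabla\phi,\xi^2/\ell\rangle$. For each of the functions $b$, $X$ and $U$ the gradient is nonnegative, so Cauchy–Schwarz gives $\dot\phi^2\le[\phi]Q(\phi)/\gamma$.

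Dropping the indices $u$ and $j$, the chain rule and (13) give

$$-\ddot U=\sum_aP_a(-\ddot X_a)+r(-\ddot b)+(p+1)M\operatorname{Var}_q(\dot z/z). \tag{18}$$

To bound the variance, write

$$\frac{\dot z_a}{z_a}+\frac{\dot b}M=\frac{\dot X_a}{z_a}+\frac{\dot b}M\Big(1-\frac M{z_a}\Big).$$

Also $\sum_aq_a(1-M/z_a)^2\le\sum_aq_a(1-M/z_a)=r$. Using (17) and then (14),

$$M\operatorname{Var}_q(\dot z/z)\le2\sum_aP_a\frac{\dot X_a^2}{z_a}+2r\frac{\dot b^2}M\le\frac{4L}\gamma\Big(\sum_aP_aQ(X_a)+rQ(b)\Big)=\frac{4L}\gamma Q(U).$$

By the choice of $\gamma$, the last term of (18) lies between $0$ and $Q(U)/(L+h)$. Since $b^0$ is affine, induction gives

$$0\le-\ddot b_u^j\le\frac{j+h(u)-1}{L+h}\,Q(b_u^j),\qquad 0\le-\ddot U_u^j\le\frac{j+h(u)}{L+h}\,Q(U_u^j).$$

In particular,

$$0\preceq-\nabla^2\Psi_\ell\preceq\operatorname{diag}(\nabla\Psi_\ell/\ell), \tag{19}$$

and $\Psi_\ell$ is concave.

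**Part (d).** Let $|\xi|\le\ell$ and $\zeta=\xi^2/\ell$, so that $0\le\zeta\le\ell$. Put $\pi(t)=\nabla\Psi_\ell(\theta+t\xi)$ and $\rho(t)=\langle\pi(t),\zeta\rangle$. By (19) and Cauchy–Schwarz for the form $-\nabla^2\Psi_\ell$,

$$\rho'(t)=\zeta^\top\nabla^2\Psi_\ell\,\xi\le\langle\pi(t),\zeta^2/\ell\rangle^{1/2}\langle\pi(t),\xi^2/\ell\rangle^{1/2}\le\rho(t).$$

Thus $\rho(t)\le e^t\rho(0)$. By (19), the second derivative of $t\mapsto\Psi_\ell(\theta+t\xi)$ is at least $-\rho(t)$. Taylor's formula and $\int_0^1(1-t)e^t\,dt=e-2<1$ give (d). ∎

### A.2 Proof of Lemma 1

For $\Gamma\in\mathcal C_k$, let $g_\Gamma(x)=\min\{2^k,D(x,V(H)\setminus\Gamma)\}$, where the distance to the empty set is infinite. One shortest-path computation on the edges incident to each cluster finds all these values, in $\widetilde O(s)$ total time.

Each $g_\Gamma$ is 1-Lipschitz. The vector $g(x)=(g_\Gamma(x))_{\Gamma\in\mathcal C_k}$ has at most $\lambda$ nonzero entries, and $\|g(x)\|_1\ge2^k$. Hence the distribution $p_k(x)=g(x)/\|g(x)\|_1$ satisfies

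$$\|p_k(x)-p_k(y)\|_1\le\frac{2\|g(x)-g(y)\|_1}{2^k}\le\frac{4\lambda D(x,y)}{2^k}.$$

Let the column $R\mathbf e_x$ be the concatenation, over $0\le k<k_*$, of the vectors $3\lambda2^k\,p_k(x)\otimes p_{k+1}(x)$. It has at most $\lambda^2k_*$ nonzero entries, and we discard rows that are identically zero. The bound above gives

$$\|R(\mathbf e_x-\mathbf e_y)\|_1\le18\lambda^2k_*D(x,y).$$

Given $b$, for each $\Gamma\in\mathcal C_k$ and $\Gamma'\in\mathcal C_{k+1}$ send the signed amount $\sum_xb(x)\,p_k(x)_\Gamma\,p_{k+1}(x)_{\Gamma'}$ from $\mathrm{ctr}(\Gamma)$ to $\mathrm{ctr}(\Gamma')$. The part due to $x$ carries $b(x)$ from $x$ to the center of the top cluster. Since $b$ has sum zero, the total flow has divergence $b$.

Flow passes only between the centers of intersecting clusters, and these are at distance at most $3\lambda2^k$. Its cost is therefore at most $\|Rb\|_1$. ∎

## B Proof of Lemma 2

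We use a standard conversion from flows to couplings. Let $\nu,\nu'\ge0$ be vectors on $\chi$ of equal mass, and suppose we have a flow on $k$ arcs with divergence $\nu-\nu'$. Using dynamic trees (Sleator & Tarjan, 1983), decompose the flow into paths and cycles, recording only the endpoints of the paths. Then place $\min\{\nu,\nu'\}$ on the diagonal. In $\widetilde O(k+d)$ time this gives a coupling of $\nu$ and $\nu'$ whose $D$-cost is at most the cost of the flow.

Set $\widehat\mu_i=\mu_i$ for all $i$, and fix an edge $e=ij$.

**Metric variant.** Add to $y_e$ the flow that Lemma 1 gives for $\mathrm{res}_e$. The sum has divergence $\mu_i-\mu_j$. The resulting coupling $\widehat\mu_e$ has $\langle C_e,\widehat\mu_e\rangle$ at most the term of $F$ for $e$.

**General case.** In each row $x$ of $y_e$, delete mass in increasing order of $D(x,x')$ until the row sum is at most $\mu_i(x)$. The mass deleted from pairs with $D(x,x')\ge2^k$ is exactly

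$$\Big(\sum_{x':D(x,x')\ge2^k}y_e(x,x')-\mu_i(x)\Big)_+ .$$

Then treat the columns in the same way, using $\mu_j$. The row deletions have only decreased their entries. Call the result $y'$.

A pair with $2^k\le D(x,x')<2^{k+1}$ is counted at scale $k$ with weight $2^{k+1}$. Hence $\langle D,y_e-y'\rangle\le\mathrm{ex}_e$, and (1) gives

$$\langle C_e,y'\rangle\le\langle C_e,y_e\rangle+w_e\,\mathrm{ex}_e .$$

The remainders $\nu=\mu_i-y'\mathbf 1$ and $\nu'=\mu_j-y'^\top\mathbf 1$ are nonnegative and have equal mass. They satisfy

$$\nu-\nu'=\mathrm{res}_e+\operatorname{div}(y_e-y').$$

Combining the flow of Lemma 1 with $y_e-y'$ gives a coupling $y''$ of $\nu$ and $\nu'$ with $\langle D,y''\rangle\le\|R\,\mathrm{res}_e\|_1+\mathrm{ex}_e$. Then $\widehat\mu_e=y'+y''$ couples $\mu_i$ and $\mu_j$, and by (1),

$$\langle C_e,\widehat\mu_e\rangle\le\langle C_e,y_e\rangle+w_e\|R\,\mathrm{res}_e\|_1+2w_e\,\mathrm{ex}_e .$$

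Summing over the edges gives $\langle C,\widehat\mu\rangle\le F(\pi)$. The work per edge is $\widetilde O(d^2)$, or $\widetilde O(s)$ in the metric variant. ∎
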